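\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\df}{def}

\title{\bf Envy-Freeness up to $O(\sqrt{n-k}+\log^5 k)$ Goods\\ for $k$ Groups with Monotonic Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the allocation of indivisible goods to $n$ agents who form $k$ non-empty groups and have arbitrary monotonic valuations. We prove that for every $k$, there is a balanced allocation that is envy-free up to $O(\sqrt{n-k}+\log^5k)$ goods. This matches the known lower bound for binary valuations whenever $n-k\geq\log^{10}k$, and it is within an additive polylogarithmic term of the optimal order otherwise. The result follows from a theorem that combines envy-freeness with consensus division: one partition can make all $k$ bundles equal up to $O(\sqrt t)$ goods for $t$ monotonic valuations, while $k$ further agents each receive a bundle that they find envy-free up to $O(\log^5k)$ goods, no matter how large $t$ is. We also derive guarantees for cardinality constraints and for variable groups. The proof is non-constructive. It combines an index argument for anticommuting matrices with a differentially private way of sampling a violation of Hall's condition.
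\end{abstract}

\section{Introduction}

When goods are divided among households or departments, the members of each group share a bundle without necessarily agreeing on its worth. This disagreement makes fairness harder to attain. Individual agents with monotonic valuations always have an allocation that is \emph{envy-free up to one good (EF1)} \citep{Lipton04}, but two groups of three agents may not \citep{KSV20}. The basic quantitative question is therefore to find the smallest $c$ for which \emph{envy-freeness up to $c$ goods (EF$c$)} can be promised to every member of every group.

\citet{KSV20} studied this question for two groups. For arbitrary monotonic valuations, they related it to the chromatic number of generalized Kneser graphs. The allocations obtained in this way are \emph{balanced}, meaning that the sizes of the bundles differ by at most one. They asked what happens with more groups, and pointed out that the existence of balanced EF1 allocations is unclear even when all groups are singletons.

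For $n$ agents in $k$ groups with additive valuations, \citet{MS22} obtained $c=O(\sqrt n)$. Their method finds a \emph{consensus division}, in which every agent regards all bundles as nearly equal. No method of this kind can beat $\sqrt n$ \citep{MM26}, although $c=1$ suffices when $n=k$. \citet{Dupre26} identified $n-k$ as the relevant parameter by proving a lower bound of $\Omega(\sqrt{n-k})$ for all group sizes. For additive valuations and $n>k$, he also gave an upper bound of $O(\min\{\sqrt{(n-k)\log k},\,n-k\})$ when $k$ is a prime power. For other $k$ his bound grows with the number of goods, and he asked whether the prime-power assumption can be removed.

In this paper, we show that $\sqrt{n-k}$ is the right order of magnitude, up to an additive term polylogarithmic in $k$, for every number of groups and for arbitrary monotonic valuations.

\subsection{Our Results}

We distinguish two roles, following the private and consensus agents of \citet{Dupre26}. A \emph{chooser} is matched to one bundle and has to accept only that bundle. An \emph{observer} has to accept every bundle. A good is \emph{relevant} to an agent if adding it to some bundle changes her value.

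\begin{theorem}
\label{thm:main}
Let $k\geq2$ and $s\geq1$. Suppose that there are $s$ teams of $k$ choosers each, and any finite number of observers, all with monotonic valuations. Give each observer $i$ a positive integer $c_i$ so that
\begin{equation}
\label{eq:budget}
\sum_{i:\ g\text{ is relevant to }i}c_i^{-2}\leq10^{-4}\qquad\text{for every good }g.
\end{equation}
Then there is a balanced partition of the goods into $k$ bundles, along with a bijection from each team to the bundles, such that
\begin{itemize}
\item every observer $i$ finds every bundle to be EF$c_i$, and
\item every chooser finds her bundle to be EF$c$, where $c=O(\sqrt s\,\log^5(sk))$.
\end{itemize}
\end{theorem}

All implicit constants in this paper are absolute. With $t$ observers one may take $c_i=\lceil100\sqrt t\,\rceil$. The point of the theorem is that the two guarantees do not interact. The choosers do not appear in \eqref{eq:budget}, and the observers do not affect the choosers' bound.

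Sections~\ref{sec:certificates} and~\ref{sec:main} contain the proof. In Section~\ref{sec:fixed}, we deduce that $k$ fixed non-empty groups with monotonic valuations always have a balanced EF$c$ allocation with $c=O(\sqrt{n-k}+\log^5k)$. The optimal guarantee is thus $\Theta(\sqrt{n-k})$ whenever $n-k\geq\log^{10}k$, for every class of valuations from binary to monotonic. The polylogarithmic term is needed only for the agents who are alone in their group. For $k$ individual agents, we obtain a balanced allocation that is envy-free up to $O(\log^5k)$ goods and also splits each of any number of disjoint categories evenly, up to a constant number of goods. In Section~\ref{sec:variable}, we let the groups be chosen, and balance both the agents and the goods with $c=O(\sqrt{n/k}\,\log^5n)$ for $n\geq k$.

We do not determine the optimal order when $n-k<\log^{10}k$. In particular, we do not settle the existence of balanced EF1 allocations for individuals. Our proofs give no efficient algorithm, and we have not optimized the constants.

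\subsection{Further Related Work}

For two groups with monotonic valuations, \citet{AJ26} proved that five agents always have a balanced EF1 allocation, and \citet{HMMS25} obtained $c=O(\sqrt{n\log n})$ for $n$ agents. \citet{DF25} bounded the $k$-color discrepancy of non-additive functions with bounded marginals by $O(\sqrt{n\log(nk)})$ when $k$ is a prime power. The last two papers replace a valuation by a function that counts the goods needed to reverse a comparison, and Lemma~\ref{lem:gauge} is a variant of this idea. Condition~\eqref{eq:budget} is of Beck--Fiala type; the corresponding square-root bound for set systems is due to \citet{GFL26}.

\citet{BB18} studied cardinality constraints for additive valuations. Variable groups were introduced by \citet{KSV20}, and \citet{GIMS26} showed that EF1 is achievable for any number of variable groups if the bundles need not be balanced.

Several of our tools come from other areas. Adding matrix-valued tangent potentials to an operator with a spectral gap, and then contradicting an index computation, is modeled on work in scalar curvature geometry by \citet{WXY21} and \citet{CZ21}. The index in question goes back to \citet{ABS64}, and anticommuting matrices on the discrete cube are familiar from \citet{Huang19}. The stability notion in Section~\ref{sec:certificates} is differential privacy \citep{DMNS06}. Describing a random optimum by a few present and many absent constraints follows \citet{CS89}.

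\section{Preliminaries}

Let $G$ be a set of $m$ goods. A valuation $u:2^G\to\R_{\geq0}$ is always assumed to satisfy $u(\emptyset)=0$ and to be \emph{monotonic}, i.e., $u(B)\leq u(B')$ for $B\subseteq B'$. It is \emph{binary} if it is additive and each good has value $0$ or $1$. We write $\log$ for the logarithm to base $2$.

We index the $k\geq2$ bundles by $\Z_k$. An \emph{allocation} is a map $x:G\to\Z_k$, with bundles $B_j(x)=x^{-1}(j)$, and $X$ denotes the set of all allocations. Two allocations are \emph{neighbors} if they differ on exactly one good. Adding $1$ to every coordinate of $x$ rotates the bundles: $B_{j+1}(x+1)=B_j(x)$.

\begin{definition}
An agent with valuation $u$ finds the bundle $B_j$ of an allocation to be \emph{EF$c$} if for every $j'$ there is a set $Y$ with $|Y|\leq c$ and $u(B_j)\geq u(B_{j'}\setminus Y)$. An allocation to groups is EF$c$ if every agent finds the bundle of her group to be EF$c$.
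\end{definition}

One good can change a monotonic valuation by an arbitrary amount. We therefore measure a bundle by the number of goods that separate it from a movable threshold.

\begin{definition}
A \emph{gauge of height $L>0$} is a function $\varphi:2^G\times[0,1]\to[0,L]$, continuous in the second argument, such that for all $B$, $g$, and $z$,
\[
\varphi(B,0)=0,\qquad\varphi(B,1)=L,\qquad|\varphi(B\cup\{g\},z)-\varphi(B,z)|\leq1.
\]
A good $g$ is \emph{relevant} to $\varphi$ if the last difference is non-zero for some $B$ and $z$.
\end{definition}

\begin{lemma}
\label{lem:gauge}
For every valuation $u$ and integer $c\geq0$, there is a gauge $\varphi$ of height $c+1$ with the following property: if $\varphi(B,z)>0$ and $\varphi(B',z)<c+1$, then $u(B)\geq u(B'\setminus Y)$ for some $Y$ with $|Y|\leq c$. Every good relevant to $\varphi$ is relevant to $u$.
\end{lemma}

\begin{proof}
Let $v_1>\dots>v_p$ be the values taken by $u$, and let $v_0=\infty$. Let $f_i(B)$ be the smallest size of a set $Y$ with $u(B\setminus Y)<v_i$, or $c+1$ if there is no such set of size at most $c$. Then $0=f_0\leq f_1\leq\dots\leq f_p=c+1$. By monotonicity, $f_i(B)\leq f_i(B\cup\{g\})\leq f_i(B)+1$, and a good that is irrelevant to $u$ does not change $f_i$. Set $\varphi(\cdot,i/p)=f_i$ and interpolate linearly.

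Suppose that $z\in[i/p,(i+1)/p]$. If $\varphi(B,z)>0$, then $f_{i+1}(B)>0$, so $u(B)\geq v_{i+1}$. If $\varphi(B',z)<c+1$, then $f_i(B')\leq c$, so removing at most $c$ goods brings the value of $B'$ down to at most $v_{i+1}$.
\end{proof}

\section{Stable Certificates for Matchings}
\label{sec:certificates}

If a team of choosers cannot be matched to acceptable bundles, then Hall's theorem gives an overdemanded set of bundles. This set can change completely when a single good is moved. In this section we construct a \emph{random} set of bundles whose distribution changes slowly, and which still reveals that the bundles are not all alike.

A \emph{graph} here is a set $E\subseteq[k]\times\Z_k$ of edges between $k$ agents and $k$ bundles. Let $\nu(E)$ be its matching number and $\df(E)=k-\nu(E)$ its \emph{deficiency}. By the defect form of Hall's theorem, $\df(E)$ is the maximum of $|T|-|N_E(T)|$ over sets $T$ of agents, where $N_E(T)$ is the neighborhood of $T$. For disjoint edge sets $K$ and $F$, the \emph{box} $(K,F)$ consists of the graphs that contain $K$ and avoid $F$.

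We first show that every graph has a canonical certificate of its deficiency that requires the presence of at most two edges at each bundle. The certificate is the optimal solution of a perturbed matching program.

\begin{lemma}
\label{lem:boxes}
The set of all graphs can be partitioned into boxes so that each box $(K,F)$ has the following properties:
\begin{itemize}
\item[(a)] every bundle is incident to at most two edges of $K$;
\item[(b)] there are a set $T$ of agents and a set $S$ of bundles such that $N_E(T)\subseteq S$ and $|T|-|S|=\df(E)$ for every graph $E$ in the box.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\varepsilon=1/(4k)$, and fix weights $\omega_{aj}\in[1,1+\varepsilon]$ that are linearly independent over the rationals. Give each agent capacity $1$ and each bundle capacity $1+\varepsilon$. For a graph $E$, maximize $\sum\omega_{aj}f_{aj}$ over the non-negative vectors $f$ that are supported on $E$ and respect the capacities. The feasible polytope has rational vertices, so the optimum is unique. We partition the graphs according to their optimum.

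Fix an optimum $f$, and let $K$ be its support. Then $K$ is a forest, and each of its components (including isolated vertices) has at most one unsaturated vertex. Otherwise $f$ could be perturbed in both directions along a cycle or a path. Each component also has at least one unsaturated vertex, since $p=q(1+\varepsilon)$ has no integer solution with $0\leq p,q\leq k$ other than $p=q=0$. Root each component at its unsaturated vertex.

Consider an edge from a bundle to a child agent, and suppose that the subtree of this agent has $p$ agents and $q$ bundles. All of them are saturated, so the edge carries $p-q(1+\varepsilon)$. This is positive, so $p\geq q+1$ and the edge carries at least $3/4$. A bundle therefore has at most one child, which proves (a).

By complementary slackness, $f$ is optimal for a graph $E\supseteq K$ exactly when there are non-negative numbers $\alpha_a,\beta_j$ that vanish at the roots and satisfy $\alpha_a+\beta_j\geq\omega_{aj}$ on $E$, with equality on $K$. The equalities determine these numbers, and they are non-negative because $f$ is optimal for some graph. Hence the class of $f$ is the box $(K,F)$ with $F=\{(a,j):\alpha_a+\beta_j<\omega_{aj}\}$.

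Finally, $f/(1+\varepsilon)$ is a fractional matching, so the optimal value lies between $\nu(E)$ and $(1+\varepsilon)^2\nu(E)<\nu(E)+1$. All graphs in the box thus have the same deficiency. For (b), take a set $T$ that attains the deficiency of the largest graph in the box, and let $S$ be its neighborhood in that graph.
\end{proof}

We now apply the lemma to a random graph. Think of a matrix $y\in\R^{[k]\times\Z_k}$ as recording how much each agent likes each bundle, so that moving one good changes two columns. Let $r=\lceil\log k\rceil$.

\begin{proposition}
\label{prop:stable}
Let $\delta,h>0$ satisfy $e^{\delta h}\geq100k^2$. There is a finite set $\Omega$, each of whose elements is labeled by a set $S\subseteq\Z_k$, and there are strictly positive distributions $\mu^1_y,\dots,\mu^r_y$ on $\Omega$, depending continuously on $y$, with the following properties. Write $q^\ell_j(y)$ for the probability under $\mu^\ell_y$ that $j\in S$.
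\begin{itemize}
\item[(i)] If $y$ and $y'$ differ in at most two columns, and by at most $1$ in each entry, then $|\ln\mu^\ell_y-\ln\mu^\ell_{y'}|\leq36\delta r$ everywhere on $\Omega$.
\item[(ii)] Rotating the columns of $y$ rotates the vector $q^\ell(y)$ in the same way.
\item[(iii)] If every row of $y$ has an entry larger than $2rh$ and the positive entries of $y$ contain no perfect matching, then $\max_jq^\ell_j(y)-\min_jq^\ell_j(y)\geq2/5$ for some $\ell$.
\end{itemize}
\end{proposition}

\begin{proof}
Fix $\ell$, and form a random graph by including each edge $(a,j)$ independently with probability
\[
p_{aj}=\frac1{1+e^{-\delta(y_{aj}-(2\ell-1)h)}}.
\]
A box $(K,F)$ from Lemma~\ref{lem:boxes} has probability $P=\prod_jI_jO_j$, where
\[
I_j=\prod_{a:(a,j)\in K}p_{aj},\qquad O_j=\prod_{a:(a,j)\in F}(1-p_{aj}).
\]
The factor $O_j$ may be very sensitive to $y$, but only when it is tiny. We therefore let $\zeta=1/(100k^3)$, give the box the weight $W=\prod_jI_j\max\{O_j,\zeta\}$, and let $\mu^\ell_y$ be proportional to $W$.

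This truncation adds little mass. Fix $Q\subseteq\Z_k$, and fix a set of at most two edges at each bundle of $Q$; there are at most $k^{2|Q|}$ such choices. Sum $\prod_{j\notin Q}I_jO_j$ over the boxes whose set $K$ has exactly the chosen edges at $Q$. The terms are probabilities of disjoint events for the random graph whose edges at $Q$ are replaced by the chosen ones, so the sum is at most $1$. Using $\max\{O_j,\zeta\}\leq O_j+\zeta$ and Lemma~\ref{lem:boxes}(a), we obtain
\[
\sum_{\text{boxes}}W\leq\sum_Q(\zeta k^2)^{|Q|}\leq e^{1/100}.
\]
Since $W\geq P$, it follows that $\mu^\ell_y\geq0.99P$ on every box.

For (i), suppose that the entries of column $j$ change by at most $1$. Then $\ln I_j$ changes by at most $2\delta$. The logarithmic derivative of $v\mapsto\ln(1+e^v)$ lies in $[0,1]$, so $-\ln O_j$ changes by a factor between $e^{-\delta}$ and $e^\delta$. Consequently $\min\{-\ln O_j,\ln(1/\zeta)\}$ changes by at most $\delta\ln(1/\zeta)$. Accounting for two columns and for the normalization, $\ln\mu^\ell_y$ changes by at most $4\delta(2+\ln(100k^3))\leq36\delta r$.

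For (iii), let $E_\ell=\{(a,j):y_{aj}>2\ell h\}$. We have $1\leq\df(E_0)\leq\dots\leq\df(E_r)\leq k$, so there is an $\ell\in[r]$ with $D:=\df(E_\ell)\leq2\df(E_{\ell-1})$. Take a maximum matching in $E_\ell$, and let $j_1,\dots,j_D$ be its unmatched bundles. Every agent has an edge in $E_\ell$, so we can send the unmatched agents to adjacent bundles $j'_1,\dots,j'_D$, which need not be distinct.

With probability at least $1-k^2e^{-\delta h}\geq0.99$, the random graph $E$ at level $\ell$ satisfies $E_\ell\subseteq E\subseteq E_{\ell-1}$. Thus, with $\mu^\ell_y$-probability at least $0.98$, the sampled box contains such a graph. In that case every agent of its set $T$ has been matched or sent to a bundle of $S$, and so
\[
\frac1D\sum_{i=1}^D\bigl(\one[j'_i\in S]-\one[j_i\in S]\bigr)\geq\frac{|T|-|S|}D=\frac{\df(E)}D\geq\frac12.
\]
The left-hand side is always at least $-1$, so its expectation is at least $0.47$. Hence $q^\ell_{j'_i}-q^\ell_{j_i}\geq2/5$ for some $i$.

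Everything above applies equally to each of the $k$ rotations of the partition into boxes, with the same $\ell$, $j_i$, and $j'_i$. To obtain (ii), choose one of these rotations uniformly at random and record it as part of the outcome.
\end{proof}

\section{Choosers and Observers}
\label{sec:main}

In this section we prove Theorem~\ref{thm:main}. Let $N=sk$ be the number of choosers, and set
\[
\rho=\lceil10\ln(3N)\rceil,\qquad\delta=\frac1{10^4\rho r\sqrt{sr}},\qquad h=\left\lceil\frac{\ln(100N^2)}\delta\right\rceil,\qquad L=(2r+2)h.
\]
Note that $L=O(\sqrt s\,\log^5N)$. Most of the work lies in the following statement about gauges.

\begin{theorem}
\label{thm:gauges}
Let each chooser $a$ have a gauge $\varphi_a$ of height $L$. Let each observer $i$ have a gauge $\varphi_i$ of height $L_i$ whose relevant goods lie in a set $G_i$, where $\sum_{i:g\in G_i}L_i^{-2}\leq1/256$ for every good $g$. Then there are an allocation $(B_j)_{j\in\Z_k}$ and numbers $z_a,z_i\in[0,1]$ such that
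\begin{itemize}
\item[(1)] $0<\varphi_i(B_j,z_i)<L_i$ for every observer $i$ and every $j$;
\item[(2)] $\varphi_a(B_j,z_a)<L$ for every chooser $a$ and every $j$;
\item[(3)] every team has a perfect matching to the bundles along pairs $(a,j)$ with $\varphi_a(B_j,z_a)>0$.
\end{itemize}
\end{theorem}

The plan is as follows. We construct a family of Hermitian matrices $H+\Phi$ over a convex body of parameters. The matrix $H$ moves single goods between bundles, while $\Phi$ is large at every allocation that violates (1), (2), or (3). The two matrices nearly anticommute. If the theorem fails, the family is therefore invertible on the entire body. On the other hand, its behavior on the boundary, together with the symmetry that rotates the bundles, forces a singular matrix inside. This argument makes no use of the prime factorization of $k$.

\subsection{Anticommuting Matrices}

We write $\{M,M'\}=MM'+M'M$, and $\|\cdot\|$ for the Euclidean and operator norms. A \emph{Clifford system} is a family of pairwise anticommuting Hermitian matrices $e_1,\dots,e_d$ with $e_i^2=I$. For $v\in\R^d$, the matrix $e(v)=\sum_iv_ie_i$ satisfies $e(v)^2=\|v\|^2I$. For every odd $d$, tensor products of Pauli matrices give a Clifford system whose product $e_1\cdots e_d$ is a non-zero multiple of $I$.

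The next lemma is the only topological fact that we need. It is a form of the non-triviality of the class of \citet{ABS64}, and we include a direct proof.

\begin{lemma}
\label{lem:index}
Let $d$ be odd, and let $\mathcal D\subseteq\R^d$ be a convex body with $0$ in its interior. Let $U=U_0\oplus U_1$, where $U_0$ commutes with a Clifford system $e_1,\dots,e_d$ and $U_1$ commutes with a Hermitian involution $J$. Call a matrix \emph{admissible} if it is Hermitian, is invertible, and commutes with $U$. Suppose that a continuous map from $\mathcal D$ to the admissible matrices is homotopic on $\partial\mathcal D$, through admissible matrices, to $v\mapsto e(v)\oplus J$. Then $\Tr(U_0e_1\cdots e_d)=0$.
\end{lemma}

\begin{proof}
Use the homotopy to extend the map to $\R^d$, so that it equals $e(v)\oplus J$ outside a bounded set. Smooth it by a small perturbation on a bounded set, staying within the Hermitian matrices that commute with $U$. Then replace each eigenvalue by its sign. After rescaling the domain, we obtain a smooth map $F$ on the unit ball $\mathcal B$ that commutes with $U$, satisfies $F^2=I$, and agrees on $\partial\mathcal B$ with $F_0(v)=e(v)\oplus J$. By Stokes' theorem,
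\[
\int_{\mathcal B}\Tr\bigl(U(dF)^d\bigr)=\int_{\partial\mathcal B}\Tr\bigl(UF(dF)^{d-1}\bigr)=\int_{\mathcal B}\Tr\bigl(U(dF_0)^d\bigr)=d!\operatorname{vol}(\mathcal B)\Tr(U_0e_1\cdots e_d).
\]
Since $F^2=I$, the matrix $F$ anticommutes with each of its partial derivatives, and hence with any product $Q$ of $d$ of them. Thus $\Tr(UQ)=\Tr(FUQF)=-\Tr(UQ)$, and the first integrand vanishes.
\end{proof}

Let $(\gamma_g)_{g\in G}$ be a Clifford system on a space $\mathcal S$. We work on $\C^X\otimes\mathcal S$, identify functions on $X$ with diagonal matrices, and omit tensor signs. Let $P$ be the $k\times k$ reflection $I-\frac2k\one\one^\top$, and let $P_g$ apply $P$ to the factor of $\C^X=(\C^k)^{\otimes G}$ that belongs to $g$. For $w\in\R^G$, define
\[
H=H(w)=\sum_{g\in G}(w_g^+I+w_g^-P_g)\gamma_g,\qquad\text{where }w_g^\pm=\max\{\pm w_g,0\}.
\]
The matrices $P_g$ are commuting involutions, so $H^2=\|w\|^2I$. A block $H_{xx'}$ is non-zero only if $x$ and $x'$ are equal or are neighbors.

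For $\theta:X\to\R$ and an entire function $f(v)=\sum_{i\geq1}f_iv^i$, let $H[f,\theta]$ be the matrix with blocks $f(\theta(x)-\theta(x'))H_{xx'}$, and let $f^*(v)=\sum_i|f_i|v^i$. The factor $1/\sqrt k$ in the next lemma is what allows us to impose a condition on all $k$ bundles at a cost independent of $k$.

\begin{lemma}
\label{lem:bernstein}
If $\theta$ changes by at most $\eta$ between neighbors, then $\|H[f,\theta]\|\leq f^*(\eta)\|w\|$. If moreover $\theta(x)$ depends only on $B_j(x)\cap G'$ for some $j$ and $G'\subseteq G$, then
\[
\|H[f,\theta]\|\leq\frac2{\sqrt k}\,f^*(\eta)\,\|w_{G'}\|,
\]
where $w_{G'}$ is the restriction of $w$ to $G'$.
\end{lemma}

\begin{proof}
Bernstein's inequality \citep[Chapter~11]{Boas54} states that an exponential sum $p$ with real frequencies in $[-\eta,\eta]$ satisfies $\sup_\R|p'|\leq\eta\sup_\R|p|$. Let $M$ be a matrix whose non-zero blocks join equal or neighboring allocations. Applying the inequality to $v\mapsto\langle\xi',e^{\mathrm iv\theta}Me^{-\mathrm iv\theta}\xi\rangle$ for unit vectors $\xi,\xi'$ gives $\|\theta M-M\theta\|\leq\eta\|M\|$. Iterating and summing the power series yields $\|M[f,\theta]\|\leq f^*(\eta)\|M\|$. The first claim is the case $M=H$.

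For the second claim, let $P'$ retain the entries of $P$ for which exactly one of the two indices is $j$. Its norm is $2\sqrt{k-1}/k$. Let $M=\sum_{g\in G'}w_g^-P'_g\gamma_g$. The blocks of $H-M$ preserve $B_j\cap G'$, so $H[f,\theta]=M[f,\theta]$. Since $M^2=\sum_{g\in G'}(w_g^-P'_g)^2$, we have $\|M\|\leq2\|w_{G'}\|/\sqrt k$.
\end{proof}

The probabilities in Proposition~\ref{prop:stable} depend on all bundles at once, so the second bound does not apply to them. We handle them through the following consequence of the first bound. Here $H$ also denotes its extension that acts trivially on additional tensor factors.

\begin{lemma}
\label{lem:samples}
For each $x\in X$, let $\mu_x$ be a product of $n'$ strictly positive distributions on finite sets. Suppose that in each factor, the logarithm of every probability changes by at most $2\eta\leq2$ between neighbors. Let $V$ be the isometry that sends the basis vector $\mathbf e_x$ to $\mathbf e_x\otimes\sqrt{\mu_x}$. If $\|w\|\leq1$, then $\|HV-VH\|^2\leq2n'\eta^2$.
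\end{lemma}

\begin{proof}
Let $H'=V^*HV$. As $H^2$ is a scalar,
\[
(HV-VH)^*(HV-VH)=\{H,H-H'\},
\]
so it suffices to prove $\|H-H'\|\leq n'\eta^2$.

Let $\mu^i_x$ be the $i$th factor and $V_i$ its isometry. The map $\mathcal T_i(M)=V_i^*MV_i$ does not increase norms, and it multiplies the block $M_{xx'}$ by $\beta_i(x,x')=\sum_\omega\sqrt{\mu^i_x(\omega)\mu^i_{x'}(\omega)}$. Hence $H'=\mathcal T_1\cdots\mathcal T_{n'}(H)$, and telescoping gives $\|H-H'\|\leq\sum_i\|H-\mathcal T_i(H)\|$. With $\theta_\omega(x)=\frac12\ln\mu^i_x(\omega)$, we have
\[
1-\beta_i(x,x')=\sum_\omega\sqrt{\mu^i_x(\omega)\mu^i_{x'}(\omega)}\,\bigl(\cosh(\theta_\omega(x)-\theta_\omega(x'))-1\bigr).
\]
In other words, $H-\mathcal T_i(H)=V_i^*\bigl(\bigoplus_\omega H[\cosh-1,\theta_\omega]\bigr)V_i$. By Lemma~\ref{lem:bernstein}, its norm is at most $\cosh\eta-1\leq\eta^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauges}}

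Call a pair consisting of a team and a level $\ell\in[r]$ a \emph{test}, and let $\mathcal P$ be the set of all observers and tests. By adding an observer with the gauge $16z$ and no relevant goods, we may assume that $|\mathcal P|$ is even. By adding a good that is relevant to no one, we may assume that $d=m+N+|\mathcal P|$ is odd.

Our parameters are a vector $w$ in the unit ball of $\R^G$, a number $z_a\in[0,1]$ for each chooser, and a number $z_p\in[0,1]$ for each $p\in\mathcal P$. They range over a convex body $\mathcal D$ of dimension $d$. Take a Clifford system consisting of matrices
\[
\gamma_g\quad(g\in G),\qquad\Gamma_a\quad(a\text{ a chooser}),\qquad\Gamma_{pj}\quad(p\in\mathcal P,\ j\in\Z_k).
\]
Their number is odd, so we may assume that their product is a non-zero scalar. We will define real functions $b_a$ and $b_{pj}$ on $X$, depending continuously on the parameters, and set
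\[
\Phi=\sum_ab_a\Gamma_a+\sum_{p,j}b_{pj}\Gamma_{pj},\qquad|b|^2=\sum_ab_a^2+\sum_{p,j}b_{pj}^2.
\]
Then
\begin{equation}
\label{eq:square}
(H+\Phi)^2=\|w\|^2+|b|^2+\{H,\Phi\}.
\end{equation}
In Steps 1--3 we define the three parts $\Phi_1,\Phi_2,\Phi_3$ of $\Phi$ and bound their contributions to the last term. Throughout, $\xi$ is a unit vector and $\langle M\rangle$ stands for $\langle\xi,M\xi\rangle$. We use that $\{H,f\Gamma\}=(Hf-fH)\Gamma$ for any function $f$ on $X$ and any of the matrices $\Gamma$.

\paragraph{Step 1: Observers.}
For an observer $i$, let
\[
\kappa_i=\frac{7\|w_{G_i}\|}{L_i\sqrt k},\qquad\lambda_i=\max\{\lambda_0,2\kappa_i\},\qquad\theta_{ij}(x)=\alpha\left(\frac{2\varphi_i(B_j(x),z_i)}{L_i}-1\right),\qquad b_{ij}=\lambda_i\tan\theta_{ij}.
\]
Here $\lambda_0>0$ is a constant with $k|\mathcal P|\lambda_0^2\leq0.01$, and $\alpha\in(0,\pi/2)$ is a constant with $\lambda_0\tan\alpha\geq2$. Thus
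\begin{equation}
\label{eq:wall1}
b_{ij}\leq-2\ \text{ if }\varphi_i(B_j,z_i)=0,\qquad b_{ij}\geq2\ \text{ if }\varphi_i(B_j,z_i)=L_i.
\end{equation}
The function $\theta_{ij}$ changes by at most $\pi/L_i$ between neighbors. If $G_i\neq\emptyset$, then $L_i\geq16$ and $2\sinh(\pi/L_i)\leq7/L_i$. Lemma~\ref{lem:bernstein} therefore gives $\|H[\sin,\theta_{ij}]\|\leq\kappa_i$ in all cases. From the identity $\tan v-\tan v'=\sec v\,\sin(v-v')\,\sec v'$, we get
\[
|\langle\{H,b_{ij}\Gamma_{ij}\}\rangle|\leq\lambda_i\kappa_i\langle1+\tan^2\theta_{ij}\rangle\leq\tfrac12\lambda_0^2+2\kappa_i^2+\tfrac12\langle b_{ij}^2\rangle.
\]
Moreover, $\sum_{i,j}2\kappa_i^2=98\sum_gw_g^2\sum_{i:g\in G_i}L_i^{-2}\leq98/256$. Hence $\Phi_1=\sum_{i,j}b_{ij}\Gamma_{ij}$ satisfies
\begin{equation}
\label{eq:error1}
|\langle\{H,\Phi_1\}\rangle|\leq0.4+\tfrac12\Bigl\langle\sum_{i,j}b_{ij}^2\Bigr\rangle.
\end{equation}

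\paragraph{Step 2: Thresholds of the choosers.}
Each chooser $a$ gets a single function, which keeps her threshold close to the value of her best bundle. Let
\[
\theta_{aj}(x)=\delta\bigl(\varphi_a(B_j(x),z_a)-(2r+1)h\bigr),\qquad Z_a=\sum_je^{\theta_{aj}},\qquad b_a=\frac{Z_a-Z_a^{-1}}N.
\]
Since $e^{\delta h}\geq100N^2$, we have
\begin{equation}
\label{eq:wall2}
b_a\leq-2\ \text{ if }\max_j\varphi_a(B_j,z_a)\leq2rh,\qquad b_a\geq2\ \text{ if }\max_j\varphi_a(B_j,z_a)=L.
\end{equation}
For any two allocations,
\[
b_a(x)-b_a(x')=\frac1N\left(1+\frac1{Z_a(x)Z_a(x')}\right)\sum_je^{\theta_{aj}(x)/2}\cdot2\sinh\frac{\theta_{aj}(x)-\theta_{aj}(x')}2\cdot e^{\theta_{aj}(x')/2}.
\]
By Lemma~\ref{lem:bernstein}, $\|H[2\sinh,\theta_{aj}/2]\|\leq4\delta/\sqrt k$. It follows that
\begin{align*}
|\langle\{H,b_a\Gamma_a\}\rangle|&\leq\frac{4\delta}{N\sqrt k}\sum_j\Bigl(\|e^{\theta_{aj}/2}\xi\|^2+\|e^{\theta_{aj}/2}Z_a^{-1}\xi\|^2\Bigr)\\
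&=\frac{4\delta}{N\sqrt k}\langle Z_a+Z_a^{-1}\rangle\leq\frac{4\delta}{\sqrt k}\Bigl\langle|b_a|+\frac2N\Bigr\rangle.
\end{align*}
We sum over the $N=sk$ choosers, using $\sum_a|b_a|\leq\sqrt N(1+\sum_ab_a^2)$ and $\delta\sqrt s\leq10^{-4}$. For $\Phi_2=\sum_ab_a\Gamma_a$, this gives
\begin{equation}
\label{eq:error2}
|\langle\{H,\Phi_2\}\rangle|\leq0.01+0.01\Bigl\langle\sum_ab_a^2\Bigr\rangle.
\end{equation}

\paragraph{Step 3: Matchings.}
Let $p$ be a test with level $\ell$, and let $y$ be the matrix $(\varphi_a(B_j(x),z_a))$ of its team. Draw $\rho^2$ samples from the distribution $\mu^\ell_y$ of Proposition~\ref{prop:stable}, with labels $S_1,\dots,S_{\rho^2}$. All samples of all tests are independent. Define
\[
\tilde b_{pj}=\frac1N\left[\prod_{v=1}^{\rho^2}\Bigl(1+\frac{Y_v}\rho\Bigr)-\prod_{v=1}^{\rho^2}\Bigl(1-\frac{Y_v}\rho\Bigr)\right],\qquad\text{where }Y_v=3z_p-1-\one[j\in S_v]\in[-2,2],
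\]
and let $b_{pj}(x)=\E\,\tilde b_{pj}$. Writing $\Delta_{pj}=3z_p-1-q^\ell_j(y)$ and $A_\pm=(1\pm\Delta_{pj}/\rho)^{\rho^2}$, we have $b_{pj}=(A_+-A_-)/N$. If $|\Delta_{pj}|\geq1/5$, then one of $A_\pm$ is at most $1$ and the other is at least $e^{\rho/10}\geq3N$. Hence
\begin{equation}
\label{eq:wall3}
b_{pj}\leq-2\ \text{ if }\Delta_{pj}\leq-1/5,\qquad b_{pj}\geq2\ \text{ if }\Delta_{pj}\geq1/5.
\end{equation}
Each factor $1\pm Y_v/\rho$ is at least $1/2$ and has variance at most $1/(4\rho^2)$. Its second moment is thus at most $1+\rho^{-2}$ times its squared mean. Since $A_+A_-\leq1$,
\begin{equation}
\label{eq:moment}
\E\,\tilde b_{pj}^2\leq\frac{3(A_+^2+A_-^2)}{N^2}\leq3b_{pj}^2+\frac6{N^2}.
\end{equation}

Let $V$ be the isometry of Lemma~\ref{lem:samples} for all $sr\rho^2$ samples, and let $C=HV-VH$. By Proposition~\ref{prop:stable}(i), the lemma applies with $\eta=18\delta r$, and our choice of $\delta$ gives $\|C\|\leq0.01$. Regard each $\tilde b_{pj}$ as a diagonal matrix on the tensor factor that records the samples. Let $\tilde\Phi=\sum\tilde b_{pj}\Gamma_{pj}$ and $\Phi_3=\sum b_{pj}\Gamma_{pj}$, where the sums range over the tests $p$ and all $j$. Then $\Phi_3=V^*\tilde\Phi V$.

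As a function of the samples, $\tilde b_{pj}$ does not depend on $x$. Therefore $\tilde\Phi$ anticommutes with $H$ exactly, and
\[
\{H,\Phi_3\}=-C^*\tilde\Phi V-V^*\tilde\Phi C.
\]
Also, $\|\tilde\Phi V\xi\|^2=\langle\sum\E\,\tilde b_{pj}^2\rangle$, and the sum has $rN\leq N^2$ terms. By \eqref{eq:moment},
\begin{equation}
\label{eq:error3}
|\langle\{H,\Phi_3\}\rangle|\leq0.02\|\tilde\Phi V\xi\|\leq0.01\bigl(1+\|\tilde\Phi V\xi\|^2\bigr)\leq0.07+0.03\Bigl\langle\sum b_{pj}^2\Bigr\rangle.
\end{equation}

\paragraph{Step 4: Invertibility.}
Substituting \eqref{eq:error1}, \eqref{eq:error2}, and \eqref{eq:error3} into \eqref{eq:square} yields
\[
\|(H+\Phi)\xi\|^2\geq\|w\|^2-\tfrac12+\tfrac12\langle|b|^2\rangle.
\]
Thus $H+\Phi$ is invertible if $\|w\|=1$, and also if $|b|\geq2$ at every allocation. By \eqref{eq:wall1}, \eqref{eq:wall2}, and \eqref{eq:wall3}, the latter holds whenever some coordinate of $z$ is $0$ or $1$. Hence $H+\Phi$ is invertible on $\partial\mathcal D$, for any gauges that satisfy the hypotheses.

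Assume now that the theorem fails, and fix any parameters and any allocation. If (1) or (2) is violated, or if some chooser has $\max_j\varphi_a(B_j,z_a)\leq2rh$, then $|b|\geq2$ by \eqref{eq:wall1} and \eqref{eq:wall2}. Otherwise (3) is violated, and Proposition~\ref{prop:stable}(iii) applies to some team. Whatever the value of $z_p$ for the resulting test, we have $|\Delta_{pj}|\geq1/5$ for some $j$, so again $|b|\geq2$. Therefore $H+\Phi$ is invertible on all of $\mathcal D$.

\paragraph{Step 5: Symmetry.}
Let $\sigma\mathbf e_x=\mathbf e_{x+1}$, and define
\[
U_0=\prod_{p\in\mathcal P}\ \prod_{j=0}^{k-2}\frac{\Gamma_{pj}-\Gamma_{p,j+1}}{\sqrt2},\qquad U=\sigma\otimes U_0,\qquad\Gamma_p=\frac1{\sqrt k}\sum_j\Gamma_{pj}.
\]
Conjugation by one factor of $U_0$ exchanges $\Gamma_{pj}$ with $\Gamma_{p,j+1}$ and then negates all generators. The number of factors is even, so conjugation by $U_0$ sends $\Gamma_{pj}$ to $\Gamma_{p,j+1}$ and fixes every $\gamma_g$, $\Gamma_a$, and $\Gamma_p$. The matrix $\sigma$ commutes with every $P_g$. Moreover, $b_a(x+1)=b_a(x)$ and $b_{p,j+1}(x+1)=b_{pj}(x)$, where for tests we use Proposition~\ref{prop:stable}(ii). Thus $U$ commutes with $H+\Phi$.

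The matrices $\gamma_g,\Gamma_a,\Gamma_p$ form a Clifford system $e_1,\dots,e_d$. We claim that
\begin{equation}
\label{eq:trace}
\Tr(U_0e_1\cdots e_d)\neq0.
\end{equation}
The factors of $U_0$, together with $e_1,\dots,e_d$, are a basis of the real span of the original generators. When we expand their product, the product of all generators therefore appears with a non-zero determinant as its coefficient, and its trace is non-zero. Every other term is a product of an odd number of distinct generators that omits some generator. Such a term anticommutes with the omitted generator, so its trace is zero. This proves \eqref{eq:trace}.

\paragraph{Step 6: Deformation of the boundary.}
We deform $H+\Phi$ on $\partial\mathcal D$ in three stages, always through invertible Hermitian matrices that commute with $U$.

First, move each gauge linearly to the gauge that equals its height times $z$ on every bundle, keeping the sets $G_i$ fixed. The hypotheses hold throughout, so Steps 4 and 5 apply. At the end, no function $b$ depends on $x$, and by symmetry $b_{pj}$ does not depend on $j$. Thus $\Phi$ is a linear combination of the matrices $\Gamma_a$ and $\Gamma_p$ with scalar coefficients. Each coefficient is negative when its own parameter is $0$ and positive when that parameter is $1$.

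Second, move these coefficients linearly to $z_a-\frac12$ and $z_p-\frac12$. The square of the matrix is $\|w\|^2$ plus the sum of the squared coefficients, which stays positive on $\partial\mathcal D$.

Third, decompose $\C^X$ into the joint eigenspaces of the matrices $P_g$, all of which are invariant under $\sigma$. The eigenspace on which every $P_g$ equals $-1$ is the line of constant functions. On it, $U$ acts as $U_0$, and our matrix is $e(v)$ with $v=(w,z-\frac12\one)$. On any other eigenspace some $P_g$ equals $1$, so the coefficient of $\gamma_g$ is $|w_g|$. There we move the matrix linearly to the constant matrix $\gamma_g$. The coefficient of $\gamma_g$ becomes positive immediately, so the matrix stays invertible.

We have arrived at a map of the form $e(v)\oplus J$. Since $H+\Phi$ is invertible on all of $\mathcal D$, Lemma~\ref{lem:index} contradicts \eqref{eq:trace}. This proves Theorem~\ref{thm:gauges}.\qed

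\subsection{From Gauges to Balanced Allocations}

To obtain balancedness, we add an observer who counts goods, and leave the other agents enough slack for a final adjustment.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An observer with no relevant good accepts every bundle and can be ignored. By \eqref{eq:budget}, all other observers have $c_i\geq100$. Replace the valuation $u$ of every chooser and observer by
\[
u^-(B)=\min_{|Y|\leq32}u(B\setminus Y),
\]
which is monotonic and has no new relevant goods. Apply Lemma~\ref{lem:gauge} to these valuations, with allowance $L-1$ for the choosers and $c_i-64$ for observer $i$. Add one more observer with valuation $|B|$ and allowance $32$. Since $c_i-63\geq c_i/3$ and $9\cdot10^{-4}+33^{-2}<1/256$, Theorem~\ref{thm:gauges} applies. Let $(B_j)$ be the resulting allocation, and match the teams as in (3).

The sizes of the bundles differ by at most $32$. We can therefore reach a balanced allocation $(B'_j)$ in which each bundle has gained at most $32$ goods and lost at most $32$ goods. Consider an agent with allowance $c'$. Let $j$ be her matched bundle if she is a chooser, and any bundle if she is an observer. For every $j'$, Lemma~\ref{lem:gauge} and the definition of $u^-$ give sets $Y,Y'$ with $|Y|\leq c'$ and $|Y'|\leq32$ such that
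\[
u(B'_j)\geq u^-(B_j)\geq u^-(B_{j'}\setminus Y)=u\bigl(B_{j'}\setminus(Y\cup Y')\bigr)\geq u\bigl((B'_{j'}\cap B_{j'})\setminus(Y\cup Y')\bigr).
\]
The last bundle arises from $B'_{j'}$ by removing at most $c'+64$ goods. Hence observer $i$ finds every bundle to be EF$c_i$, and every chooser finds her bundle to be EF$(L+63)$.
\end{proof}

\section{Fixed Groups}
\label{sec:fixed}

We now return to $n$ agents who are partitioned in advance into $k$ non-empty groups. An agent who is alone in her group can act as a chooser, so only the remaining agents have to be observers.

\begin{theorem}
\label{thm:fixed}
For any $k\geq2$ non-empty groups with $n$ agents in total and monotonic valuations, there is a balanced allocation that is envy-free up to $\lceil100\sqrt{2(n-k)}\,\rceil$ goods for every agent in a group of size at least two, and up to $O(\log^5k)$ goods for every other agent.
\end{theorem}

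\begin{proof}
Form one team with a chooser for each group. The chooser of a singleton group is its member, and the chooser of any other group is a dummy with the zero valuation. Make all members of the non-singleton groups observers. A group of size $n_i\geq2$ satisfies $n_i\leq2(n_i-1)$, so there are at most $2(n-k)$ observers, and \eqref{eq:budget} holds with $c_i=\lceil100\sqrt{2(n-k)}\,\rceil$. Apply Theorem~\ref{thm:main}, and give each group the bundle of its chooser.
\end{proof}

The same proof allows $2(n-k)$ to be replaced by the largest number of members of non-singleton groups to whom a single good is relevant.

\citet[Theorem~1]{Dupre26} showed that for any sizes of $k\geq2$ non-empty groups with $n\geq k+4$, there are binary valuations for which every EF$c$ allocation has $c\geq\frac1{96}\sqrt{(n-k)/2-1}$. For smaller $n$, a single good desired by everyone shows that $c\geq1$. Together with Theorem~\ref{thm:fixed}, this gives the following.

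\begin{corollary}
Fix any sizes of $k\geq2$ non-empty groups with $n-k\geq\log^{10}k$. The smallest $c$ for which an EF$c$ allocation always exists is $\Theta(\sqrt{n-k})$. This holds for every class of monotonic valuations that contains the binary ones, whether or not balancedness is required.
\end{corollary}

At the other extreme, when $n=k$, the observers can be used to express constraints. Taking one observer with valuation $|B\cap Q|$ for each category $Q$ in Theorem~\ref{thm:main} yields an approximate form of cardinality constraints.

\begin{corollary}
Consider $k\geq2$ individual agents with monotonic valuations, and any family of categories $Q\subseteq G$ in which each good lies in at most $\Delta\geq1$ categories. There is a balanced allocation that is envy-free up to $O(\log^5k)$ goods, in which the numbers of goods that any two agents receive from any category differ by at most $\lceil100\sqrt\Delta\,\rceil$.
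\end{corollary}

\section{Variable Groups}
\label{sec:variable}

Suppose next that the groups may be formed together with the allocation. For two groups, \citet{KSV20} showed that EF1 is compatible with balancing both the agents and the goods. With several teams of choosers, we obtain a weaker fairness guarantee that holds for any number of groups.

\begin{theorem}
\label{thm:variable}
For any $n\geq k\geq2$ and any $n$ agents with monotonic valuations, there is a partition of the agents into $k$ groups whose sizes differ by at most one, along with a balanced EF$c$ allocation to these groups, where $c=O(\sqrt{n/k}\,\log^5n)$.
\end{theorem}

\begin{proof}
Divide the agents into $s=\lceil n/k\rceil$ teams of size $k$, filling up the last team with dummies, and apply Theorem~\ref{thm:main} without observers. The agents matched to the same bundle form a group. Each group has one member from each team, and at most one of these members is a dummy. The bound follows from $sk\leq2n$.
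\end{proof}

For example, $k$ predetermined couples may need $c=\Omega(\sqrt k)$. If the couples can be chosen, then $c=O(\log^5k)$ suffices even with balanced bundles.

\section{Conclusion and Future Work}

We have shown that $k$ non-empty groups with $n$ agents and monotonic valuations always have a balanced allocation that is envy-free up to $O(\sqrt{n-k}+\log^5k)$ goods. Once $n-k$ is at least polylogarithmic in $k$, the optimal order of the guarantee is therefore unaffected by non-additivity, by the balancedness requirement, and by the prime factorization of $k$.

The main remaining question is whether the polylogarithmic term can be replaced by a constant. This would give the bound $\Theta(\sqrt{n-k+1})$ for all group sizes, and would answer the question of \citet{KSV20} on balanced allocations for individuals up to a constant number of goods. In our proof, the logarithms come from sampling edges, from searching for a level at which the deficiency is stable, and from amplifying a difference between two coordinates. Removing all of them seems to need a different idea. For variable groups, we know of no lower bound that justifies the factor $\sqrt{n/k}$ in Theorem~\ref{thm:variable}. Finally, our matrices have exponential size, and it would be valuable to identify non-additive classes of valuations for which the same guarantees can be computed efficiently.

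\begin{thebibliography}{99}

\bibitem[Alipour and Jafari(2026)]{AJ26}
S.~Alipour and A.~Jafari. Balanced fair division and generalized Kneser graphs. arXiv:2611.04486, 2026.

\bibitem[Atiyah et~al.(1964)]{ABS64}
M.~F. Atiyah, R.~Bott, and A.~Shapiro. Clifford modules. \emph{Topology}, 3(suppl.~1):3--38, 1964.

\bibitem[Biswas and Barman(2018)]{BB18}
A.~Biswas and S.~Barman. Fair division under cardinality constraints. In \emph{Proceedings of IJCAI}, 2018.

\bibitem[Boas(1954)]{Boas54}
R.~P. Boas. \emph{Entire Functions}. Academic Press, 1954.

\bibitem[Cecchini and Zeidler(2021)]{CZ21}
S.~Cecchini and R.~Zeidler. Scalar and mean curvature comparison via the Dirac operator. arXiv:2103.06833, 2021.

\bibitem[Clarkson and Shor(1989)]{CS89}
K.~L. Clarkson and P.~W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete \& Computational Geometry}, 4:387--421, 1989.

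\bibitem[Dupr\'e la Tour(2026)]{Dupre26}
M.~Dupr\'e la Tour. Bad news for couples: Bounds for fair division of indivisible items among groups. arXiv:2601.01012, 2026.

\bibitem[Dupr\'e la Tour and Fujii(2025)]{DF25}
M.~Dupr\'e la Tour and K.~Fujii. Discrepancy and fair division for non-additive valuations. arXiv:2509.16802, 2025.

\bibitem[Dwork et~al.(2006)]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{Proceedings of TCC}, 2006.

\bibitem[G\"olz et~al.(2026)]{GIMS26}
P.~G\"olz, A.~Igarashi, P.~Manurangsi, and W.~Suksompong. Fair allocation of indivisible goods with variable groups. In \emph{Proceedings of AAAI}, 2026.

\bibitem[Guo et~al.(2026)]{GFL26}
S.~Guo, E.~X. Fang, and J.~Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

\bibitem[Hollender et~al.(2025)]{HMMS25}
A.~Hollender, P.~Manurangsi, R.~Meka, and W.~Suksompong. Discrepancy beyond additive functions with applications to fair division. arXiv:2509.09252, 2025.

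\bibitem[Huang(2019)]{Huang19}
H.~Huang. Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture. \emph{Annals of Mathematics}, 190(3):949--955, 2019.

\bibitem[Kyropoulou et~al.(2020)]{KSV20}
M.~Kyropoulou, W.~Suksompong, and A.~A. Voudouris. Almost envy-freeness in group resource allocation. \emph{Theoretical Computer Science}, 841:110--123, 2020.

\bibitem[Lipton et~al.(2004)]{Lipton04}
R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi. On approximately fair allocations of indivisible goods. In \emph{Proceedings of EC}, 2004.

\bibitem[Manurangsi and Meka(2025)]{MM26}
P.~Manurangsi and R.~Meka. Tight lower bound for multicolor discrepancy. arXiv:2504.18489, 2025.

\bibitem[Manurangsi and Suksompong(2022)]{MS22}
P.~Manurangsi and W.~Suksompong. Almost envy-freeness for groups: Improved bounds via discrepancy theory. \emph{Theoretical Computer Science}, 930:179--195, 2022.

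\bibitem[Wang et~al.(2021)]{WXY21}
J.~Wang, Z.~Xie, and G.~Yu. A proof of Gromov's cube inequality on scalar curvature. arXiv:2105.12054, 2021.

\end{thebibliography}

\end{document}
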